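# Negative kernel weights and the estimation of a lopsided mode

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider a univariate density which, on a known interval, falls away from its mode $\theta$ like $|x-\theta|^\alpha$ on one side and like $|x-\theta|^\beta$ on the other, $\alpha<\beta$, up to constant factors and with no further regularity. For i.i.d. data, non-random bandwidths and symmetric, compactly supported kernels satisfying mild conditions, we study the best rate of the kernel mode estimator. For nonnegative kernels it is $n^{-1/(2\beta+1)}$. Small negative outer lobes improve it to $(\log n/n)^{1/(2\alpha+1)}$, because the overshoot they cause marks the mode. Below an explicit threshold for the negative mass of the kernel no third rate occurs, and above it the estimator can be inconsistent. An iterated version attains the minimax rate $n^{-1/(2\alpha+1)}$. It needs the constant factors and bounds for $\beta$, but not the exponents. The minimax rate for the size of the mode is $n^{-\beta/(2\beta+1)}$. Thus the sharper flank governs the location and the flatter flank governs the size.

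## 1 Introduction and assumptions

Since Parzen (1962), the standard estimator of the mode $\theta$ of a density $f$ has been a maximizer of

$$\hat f_h(x)=\frac1{nh}\sum_{i=1}^nK\Big(\frac{X_i-x}{h}\Big),\tag{1}$$

where $X_1,\dots,X_n$ are i.i.d. with density $f$. Kernels with negative values enter the theory as a means of exploiting derivatives of $f$; see Eddy (1980). When no derivatives exist, there seems to be no reason to use them.

Herrmann and Ziegler (2004) showed that for $K\ge0$ a rate already follows from the inequalities

$$c|x-\theta|^{\rho}\le f(\theta)-f(x)\le d|x-\theta|^{\tilde\rho},\qquad\tilde\rho\le\rho,\tag{2}$$

near a well separated mode. Their rate is $(\log n/n)^{\tilde\rho/((2\tilde\rho+1)\rho)}$. They conclude that a more acute peak is easier to locate, while its size $f(\theta)$ is harder to estimate. For $\tilde\rho=\rho$, Arias-Castro, Qiao and Zheng (2022) proved that the minimax rate is $n^{-1/(2\rho+1)}$ and attained it adaptively by refining a histogram. Henneuse (2024) treats several modes of piecewise Hölder densities, again with a single exponent.

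The simplest peak that forces $\tilde\rho<\rho$ in (2) is a lopsided one, with one sharp and one flat flank. We ask which flank determines the rates at such a peak. For the kernel estimator the answer depends on the hypothesis $K\ge0$. A nonnegative kernel lowers the curve next to the sharp flank and so pushes the maximizer onto the flat one. A kernel with negative outer lobes lifts the curve above $f(\theta)$ next to the sharp flank, and this overshoot holds the maximizer in place.

**The densities.** Fix $0<c<d$ and a radius $0<\delta\le1$ with $d\delta\le1/8$, and put $I=[-\delta/2,\delta/2]$. For $0<\alpha\le\beta$, let $\mathcal F=\mathcal F(\alpha,\beta)$ consist of the densities $f$ on $\mathbb R$ having a point $\theta\in[-\delta/4,\delta/4]$ such that, with $H=f(\theta)$,

$$cu^\alpha\le H-f(\theta+u)\le du^\alpha,\qquad cu^\beta\le H-f(\theta-u)\le du^\beta\qquad(0\le u\le\delta),\tag{3}$$

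or such that (3) holds with the sides exchanged. No continuity is assumed away from $\theta$. Since $\int f=1$, we have $H\le1/\delta$. In proofs we take the sharp flank on the right.

**The kernels.** Throughout, $K$ is symmetric, of bounded variation and upper semicontinuous, so that maxima exist. It vanishes outside $[-1,1]$ and has $\int K=1$. We assume that on some interval $(1-\epsilon,1)$ either $K>0$ or $K<0$. In the second case we say that $K$ has *negative outer lobes*.

Let $k_+$ and $k_-$ be the integrals of the positive and negative parts of $K$. We call $K$ *stable* if

$$\gamma:=ck_+-dk_->0,\qquad\text{equivalently}\qquad\|K\|_1<\frac{d+c}{d-c}.\tag{4}$$

Note that $\gamma\le c$.

A *profile* is a measurable function $g$ on $\mathbb R$ with $cu_+^\alpha\le g(u)\le du_+^\alpha$. We say that $K$ *overshoots* if, for every profile $g$, the function $K*g(t)=\int K(u)g(t+u)\,du$ takes a negative value. A nonnegative kernel is stable and does not overshoot. A kernel with negative outer lobes overshoots for all $\alpha,c,d$, since $K*g(-1+\epsilon)<0$.

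Section 2 classifies the kernels by their rates and determines the minimax rates for location and size. Section 3 relates the results to earlier work, and Section 4 carries the gain from overshoot over to regression.

## 2 Main results

Let $e_n(h)$ be the largest distance from $\theta$ of a maximizer of $\hat f_h$ on $I$. We say that $K$ has *exact rate* $r_n$ if both of the following hold.

- For some non-random $h_n\to0$, we have $e_n(h_n)=O_P(r_n)$ uniformly on $\mathcal F$.
- There is $\eta>0$ such that $\liminf_n\sup_{f\in\mathcal F}P_f(e_n(h_n)>\eta r_n)\ge1/2$ for every non-random $h_n\to0$.

**Theorem 1** Let $\alpha<\beta$.

(a) If $K$ is stable and overshoots, its exact rate is $(\log n/n)^{1/(2\alpha+1)}$. For each $f\in\mathcal F$ this rate is also attained almost surely.

(b) If $K$ is stable and does not overshoot, its exact rate is $n^{-1/(2\beta+1)}$. For $K\ge0$ the lower bound holds at every single $f\in\mathcal F$, with $\eta$ depending on $f$.

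(c) If $\gamma<0$, then for every non-random $h_n\to0$ with $nh_n/\log n\to\infty$ there is an $f\in\mathcal F$ at which no choice of maximizers is consistent.

We first treat the stochastic and the deterministic part separately. Write $f_h=\mathbb E\hat f_h$ and $Z_h(J)=\sup_{J}|\hat f_h-f_h|$. Let $0<\beta_0\le\beta\le\beta_1$; for Theorem 1 we take $\beta_0=\beta_1=\beta$. For stable $K$, fix $A\ge2$ so large that

$$ck_+(1-1/A)^{\beta_1}-dk_-(1+1/A)^{\beta_1}\ge\gamma/2,\qquad\gamma(A/2)^{\beta_0}\ge4d\|K\|_1.\tag{5}$$

The letter $C$ denotes positive constants depending only on the kernels and on $\alpha,\beta,\beta_0,\beta_1,c,d,\delta,A$.

**Lemma 1** For $f\in\mathcal F$, $h\le\delta/4$, $y>0$ and any interval $J\subset I$,

$$P(Z_h(J)\ge y)\le C\Big(1+\frac{|J|}h\Big)\exp\Big(-\frac{nhy^2}{C(1+y)}\Big).\tag{6}$$

**Proof** By subdivision we may assume $|J|\le h$. The $h$-neighborhood of $J$ then has probability $p\le3h/\delta$. Let $N$ be the number of observations in it, $G$ their conditional distribution function and $G_N$ their empirical distribution function. If $V$ is the total variation of $K$, integration by parts gives

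$$nhZ_h(J)\le V\big(|N-np|+N\|G_N-G\|_\infty\big).$$

Put $z=nhy/(2V)$. By Bernstein's inequality, $P(|N-np|\ge z)\le2\exp(-z^2/(2np+z))$. The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) gives $P(N\|G_N-G\|_\infty\ge z\mid N)\le2\exp(-2z^2/N)$. Applying it on $\{N\le np+z\}$ yields (6). $\square$

**Lemma 2** Let $K$ be stable and $\alpha\le\beta$. There is $\kappa\ge0$, strictly positive if $K$ overshoots, with the following property. For every $f\in\mathcal F$ and $h\le\delta/(4A)$ there is $x_h\in I$ with $|x_h-\theta|\le Ah$ and

$$f_h(x_h)-f_h(x)\ge\kappa h^\alpha+\frac\gamma4|x-\theta|^\beta\qquad\text{for }x\in I,\ |x-\theta|\ge Ah.\tag{7}$$

**Proof** For such $x$, the window $[x-h,x+h]$ lies on one flank. The distances of its points from $\theta$ lie between $(1-1/A)|x-\theta|$ and $(1+1/A)|x-\theta|$. We use the lower bound in (3) where $K>0$ and the upper bound where $K<0$. By (5) and $|x-\theta|^\alpha\ge|x-\theta|^\beta$, this gives

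$$H-f_h(x)\ge\frac\gamma2|x-\theta|^\beta.\tag{8}$$

In the same way, every profile satisfies $K*g(t)>0$ for $t\ge A$. Also $K*g(t)=0$ for $t\le-1$. Put

$$\kappa=-\sup_g\ \min_{-1\le t\le A}K*g(t)\ \ge0.$$

The restrictions of the profiles to $[-2,A+1]$ form a closed, bounded, convex subset of $L^2$, which is therefore weakly compact. The minimum over $t$ is weakly upper semicontinuous in $g$. Hence the supremum is attained, and $\kappa>0$ if $K$ overshoots.

The function $g_h(u)=h^{-\alpha}(H-f(\theta+hu))$, $0\le u\le\delta/h$, extends to a profile. Bounding the contribution of the flat flank by (3), we obtain

$$\big|f_h(\theta+th)-H+h^\alpha K*g_h(t)\big|\le d\|K\|_1(2h)^\beta\qquad(-1\le t\le A).\tag{9}$$

Let $x_h=\theta+th$, where $t$ minimizes $K*g_h$ on $[-1,A]$. By (5), the right side of (9) is at most $\frac\gamma4(Ah)^\beta$. Now (7) follows from (8) and (9). $\square$

**Proof of Theorem 1**

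*Step 1: upper bounds.* In case (a), take $h=M(\log n/n)^{1/(2\alpha+1)}$. By (7) and (6),

$$P(e_n(h)>Ah)\le P(Z_h(I)\ge\kappa h^\alpha/2)\le Ch^{-1}\exp(-nh^{2\alpha+1}/C).$$

For large $M$ this is summable in $n$, which gives both upper bounds in (a).

Now let $K$ be any stable kernel, and let $h$ be of exact order $n^{-1/(2\beta+1)}$. Suppose a maximizer $x$ satisfies $2^jh\le|x-\theta|<2^{j+1}h$ with $2^j\ge A$. Then $2^jh\le1$, and (7) implies

$$Z_h\big(I\cap[\theta-2^{j+1}h,\theta+2^{j+1}h]\big)\ge\frac\gamma8(2^jh)^\beta.$$

By (6), this has probability at most $C2^j\exp(-2^{2j\beta}/C)$. These bounds are summable in $j$, so $e_n(h)=O_P(h)$ uniformly on $\mathcal F$. This argument also covers $\alpha=\beta$.

*Step 2: test densities, and part (c).* Given a function $D$, let $f^D=1/(4\delta)-\min(D,d)$ on $[-5\delta/4,5\delta/4]$, and spread the remaining mass uniformly over $[2,3]$. For all $D$ used below, and large $n$, this remaining mass is at least $1/4$, and $f^D\ge1/8$ on the first interval. The $\chi^2$-divergence between $f^D$ and $f^{D'}$ is therefore at most $18\int(D-D')^2$. Writing $P_D$ for the law of the sample, the Cauchy–Schwarz inequality gives, for every event $E$,

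$$P_D(E)^2\le\exp\Big(18n\int(D-D')^2\Big)P_{D'}(E).\tag{10}$$

For any profile $g$, the choice

$$D(x)=h^\alpha g(x/h)+cx_-^\beta,\qquad x_-=\max(-x,0),\tag{11}$$

gives a member of $\mathcal F$ with $\theta=0$.

For (c), put $x_0=\delta/4$. Choose a subsequence $n_j$ and points $x_j\to x_0$ such that the windows $[x_j-h_{n_j},x_j+h_{n_j}]$ are disjoint and contained in $(x_0,\delta/2)$. Let $D(x)=dx^\alpha$ if $K((x-x_j)/h_{n_j})<0$ for some $j$, and $D(x)=cx_+^\alpha+cx_-^\beta$ otherwise. Then $f=f^D$ belongs to $\mathcal F$, and

$$f_{h_{n_j}}(x_j)\to H+|\gamma|x_0^\alpha.$$

On the other hand, $f_h\le H+dk_-(2\eta)^\alpha$ on $[-\eta,\eta]$ if $h\le\eta\le\delta/4$. By (6), $Z_{h_n}(I)\to0$ in probability. So for small $\eta$, the probability that $[-\eta,\eta]$ contains a maximizer tends to zero along $n_j$.

*Step 3: large bandwidths.* Consider $g(u)=\frac{c+d}2u_+^\alpha+\lambda\phi(u)$ with $\phi\in C_c^\infty(0,\infty)$. This is a profile for small $|\lambda|$. The function $K*g$ is continuously differentiable, with derivative $\int Kg'$ at zero. Since $K$ is not a.e. constant on $(0,\infty)$, we can choose $\phi$ with $\int K\phi'\ne0$, and then $\lambda$ with $\int Kg'\ne0$.

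Thus there are $t_0\in[-1,1]$, $\eta_0\in(0,1)$ and $b>0$ such that $K*g(t_0)\le K*g(t)-3b$ for $|t|\le\eta_0$. Take $D$ as in (11). By (9) and $\alpha<\beta$, for small $h$ we have $f_h(t_0h)-f_h(th)\ge2bh^\alpha$ whenever $|t|\le\eta_0$. Hence

$$P_D(e_n(h)\le\eta_0h)\le P_D\big(Z_h([-h,h])\ge bh^\alpha\big)\le C\exp(-nh^{2\alpha+1}/C).$$

Both rates $r_n$ in the theorem satisfy $nr_n^{2\alpha+1}\to\infty$. For any fixed $\eta_1>0$, the lower bounds therefore hold with $\eta=\eta_0\eta_1$ along those $n$ for which $h_n\ge\eta_1r_n$. It remains to find $\eta_1$ such that, with $w=\eta_1r_n$, we have $\sup_fP_f(e_n(h)>w)\ge1/2$ for all large $n$ and all $h\le w$.

*Step 4: small bandwidths in case (a).* Let $m$ be an integer with $mw\le n^{-1/(2\beta+1)}$. For $0\le j<m$ put

$$B_j=[-w,w]-4jw,\qquad W_j=[-2w,2w]-4jw,\qquad W=\bigcup_jW_j.$$

For large $n$ we have $W\subset I$. Since $h\le w$, the maximum of $\hat f_h$ over $B_j$ depends only on the observations in $W_j$. Let $E$ be the event that the maximum over $B_0$ is strictly larger than each of the other $m-1$ maxima. Then $\{e_n(h)\le w\}\subset E$.

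Let $D^*=D\,1_{\mathbb R\setminus W}$. The density $f^{D^*}$ is constant on $W$, so under it the $m$ maxima are exchangeable, and

$$P_{D^*}(E)\le1/m.\tag{12}$$

In case (a), take $D=cx_+^\alpha+cx_-^\beta$ and $m=\lfloor n^{-1/(2\beta+1)}/w\rfloor$. For large $n$ we have $m\ge n^\tau$, where $2\tau=\frac1{2\alpha+1}-\frac1{2\beta+1}>0$. Moreover,

$$n\int_WD^2\le Cn\big(w^{2\alpha+1}+(mw)^{2\beta+1}\big)\le C\eta_1^{2\alpha+1}\log n+C.$$

By (10) and (12), $P_D(E)\to0$ if $\eta_1$ is small. This proves (a).

*Step 5: small bandwidths in case (b).* There is now a profile $g$ with $K*g\ge0$ everywhere. Take $D$ as in (11) and keep the notation of Step 4, with $m$ fixed and $\eta_1=1/m$. Let $D^\circ$ be $D$ set to zero on $W\cap(-\infty,0]$. By (10),

$$P_D(E)^2\le CP_{D^\circ}(E),\tag{13}$$

with $C$ independent of $m$. The sharp flank is too deep to be removed by (10), so we remove it by a coupling.

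Put $q=D\,1_{(0,2w]}$ and $\mu=\int q$. Let $\pi$ be $\mu$ divided by the mass of $f^{D^\circ}$ on $[2,3]$, so that $\pi\le1/2$ for large $n$. Draw a sample from $f^{D^\circ}$. Move each of its $N$ observations in $[2,3]$, independently with probability $\pi$, to a new position drawn from $q/\mu$. The result is a sample from $f^{D^*}$, and the maxima over $B_1,\dots,B_{m-1}$ are unchanged.

Condition on the first sample, and let $th$ be the smallest maximizer of its estimator on $B_0$. The moves change $\hat f_h(th)$ by $S/(nh)$, where $S$ is a sum of $N$ independent copies of a variable $\xi$. This variable is zero if no move occurs, and otherwise it is the kernel weight of the new position. With $\lambda=\pi h^{1+\alpha}/\mu$,

$$\mathbb E\xi=\lambda\,K*g(t)\ge0,\qquad\mathbb E\xi^2=\lambda\int K(u)^2g(t+u)\,du,\qquad P(\xi\ne0)\le\lambda\int_{-1}^1g(t+u)\,du.$$

We claim that $P(S\ge0)\ge1/C$, whatever the first sample.

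If $t\le-1+\epsilon$, only the values of $K$ on $(1-\epsilon,1)$ are involved. Then $\xi$ has one sign and a nonnegative mean, so $S\ge0$ a.s.

If $t>-1+\epsilon$, then $g(t+u)\le d(t+1)^\alpha$ for $u\le1$, while $g(t+u)\ge c((t+1)/2)^\alpha$ for $u\ge1-\epsilon/2$. Hence $P(\xi\ne0)\le C\,\mathbb E\xi^2$. If $NP(\xi\ne0)\le1/2$, then $P(S=0)\ge1/2$. Otherwise we use $(\mathbb E\xi)^2\le\pi\mathbb E\xi^2$ to get

$$\sigma^2:=\operatorname{Var}S\ge N\mathbb E\xi^2/2\ge1/C.$$

For $T=S-\mathbb ES$ it follows that $\mathbb ET^4\le3\sigma^4+4\|K\|_\infty^2\sigma^2\le C\sigma^4$. By Hölder's inequality,

$$\sigma^3(\mathbb ET^4)^{-1/2}\le\mathbb E|T|=2\mathbb ET_+\le2\sigma P(T>0)^{1/2}.$$

Thus $P(S\ge0)\ge P(T>0)\ge1/C$, as claimed.

If the first sample lies in $E$ and $S\ge0$, then the second sample lies in $E$. So $P_{D^\circ}(E)\le CP_{D^*}(E)\le C/m$ by (12). By (13), $P_D(E)\le1/2$ for a suitable fixed $m$. This proves the exact rate in (b).

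*Step 6: a fixed $f$ when $K\ge0$.* Center all intervals at $\theta$ and use the profile $g_h$ of $f$ itself. We have $K*g_h(-1)=0$, and $K*g_h(t)\ge c\int K(u)(u-\frac12)_+^\alpha\,du>0$ for $|t|\le\frac12$. So Step 3 applies with $t_0=-1$ and $\eta_0=\frac12$.

Step 5 applies because $K*g_h\ge0$ and its constants do not depend on the profile. We only replace $[2,3]$ by a fixed interval of positive probability at positive distance from $\theta$. The mass needed to raise $f$ to the level $H>0$ on parts of $W$ is taken proportionally from that interval. Then (13) holds with a constant depending on $f$, and the coupling is unchanged. $\square$

**Remarks** (a) Case (a) occurs for all $c<d$. If $L$ is the Epanechnikov kernel, then $K(u)=2(1+\nu)L(2u)-\nu L(u)$ has negative outer lobes and $k_-\le\nu$. It is stable for $0<\nu<c/(d-c)$. The familiar fourth order kernel $\frac{15}{32}(1-u^2)_+(3-7u^2)$ also has negative outer lobes. For it $k_+=\frac{12}7\sqrt{3/7}$, so it is stable whenever $d/c\le9$.

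(b) If $\alpha<2$, every kernel with $\int u^2K(u)\,du=0$ falls under case (a) once $d/c$ is close enough to one. Indeed, $\Psi(v)=\int K(u)(u-v)_+^\alpha\,du$ is nonzero just below $v=1$, and Fubini's theorem gives

$$\int_0^1\Psi(v)v^{1-\alpha}\,dv=\mathrm B(\alpha+1,2-\alpha)\int_0^1u^2K(u)\,du=0.$$

So $\Psi(v)<0$ for some $v\in(0,1)$, and every profile satisfies $K*g(-v)\le c\Psi(v)+(d-c)k_+$.

(c) Under (2) alone, with $\tilde\rho<\rho$, every kernel with $k_->0$ can be inconsistent. In Step 2, use $dx^{\tilde\rho}$ under the negative part of the kernel and $c|x|^\rho$ elsewhere, and take $x_0$ so small that $ck_+x_0^\rho<dk_-x_0^{\tilde\rho}$. Hence $K\ge0$ cannot be dropped from the theorem of Herrmann and Ziegler, although it costs a power of $n$ on the subclass (3).

The logarithm in Theorem 1(a) arises because the overshoot competes with the noise along a long stretch of the flat flank. It disappears if the search interval shrinks with the bandwidth. We take this coarse-to-fine scheme from Arias-Castro et al. (2022) and run it with an overshooting kernel.

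Let $K$ be stable with negative outer lobes, choose $A$ by (5), and put $h_j=2^{-j}\delta/(4A)$. Let $T_0$ maximize $\hat f_{h_0}$ on $I$. For $j\ge1$, let $T_j$ maximize $\hat f_{h_j}$ on $I\cap[T_{j-1}-3Ah_j,T_{j-1}+3Ah_j]$. Set $\theta_n^*=T_{\lceil\log_2n\rceil}$.

For the size, let $\hat\ell_h$ be the estimator (1) with the Epanechnikov kernel. With $s=n^{-1/(2\beta_1+2)}$, put

$$\Delta=\max_I\hat\ell_s-\max\{\hat\ell_s(x):x\in I,\ |x-\theta_n^*|\ge(A+2)s\}.$$

Let $\hat\beta$ be $\log\Delta/\log s$ truncated to $[\beta_0,\beta_1]$, and let $\hat\beta=\beta_1$ if this is undefined. Let $\hat h$ be the largest integer power of two not exceeding $n^{-1/(2\hat\beta+1)}$. Set $H_n^*=\max_I\hat\ell_{\hat h}$. Neither estimator uses $\alpha$, $\beta$ or the side on which the sharp flank lies.

**Theorem 2** Let $\beta_0\le\beta\le\beta_1$ and $0<\alpha\le\beta$. Then for all $n\ge1$ and $y>0$,

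$$\sup_{f\in\mathcal F(\alpha,\beta)}P_f(|\theta_n^*-\theta|>y)\le C\exp(-ny^{2\alpha+1}/C),\tag{14}$$

and, uniformly on $\mathcal F(\alpha,\beta)$,

$$H_n^*-f(\theta)=O_P\big(n^{-\beta/(2\beta+1)}\big).\tag{15}$$

**Proof** Let $G_j$ be the event

$$Z_{h_j}\big(I\cap[\theta-5Ah_j,\theta+5Ah_j]\big)<\kappa h_j^\alpha/2.$$

For $j=0$ this interval is all of $I$, so (7) gives $|T_0-\theta|\le Ah_0$ on $G_0$. Suppose $|T_{j-1}-\theta|\le Ah_{j-1}=2Ah_j$. Then the $j$-th search interval contains $x_{h_j}$ and lies within $5Ah_j$ of $\theta$. So (7) gives $|T_j-\theta|\le Ah_j$ on $G_j$.

The later steps move the iterate by at most $3A\sum_{i>j}h_i=3Ah_j$ in total. If $nh_j^{2\alpha+1}\ge1$, then $j\le\log_2n$, and (6) yields

$$P(|\theta_n^*-\theta|>4Ah_j)\le\sum_{i\le j}C\exp(-nh_i^{2\alpha+1}/C)\le C\exp(-nh_j^{2\alpha+1}/C).$$

For the other $j$ the final bound is trivial after enlarging $C$. For $y<\delta$, choose $j$ with $4Ah_j\le y<8Ah_j$ to obtain (14). For $y\ge\delta$ the probability in (14) is zero.

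For (15), write $\ell_h=\mathbb E\hat\ell_h$. For small $h$, nonnegativity of the kernel gives

$$\ell_h\le H\ \text{ on }I,\qquad\ell_h(\theta-h)\ge H-d(2h)^\beta.\tag{16}$$

We have $ns^{2\alpha+1}\ge ns^{2\beta+1}\ge1/s$. So by (14) and (6), with probability tending to one uniformly, $|\theta_n^*-\theta|\le s$ and $\sup_I|\hat\ell_s-\ell_s|\le ds^\beta$. On this event, for large $n$,

$$H-d((A+4)s)^\beta\le\max\{\ell_s(x):x\in I,\ |x-\theta_n^*|\ge(A+2)s\}\le H-c(As)^\beta.$$

By (5), $cA^\beta\ge4d\,2^\beta$. Together with (16), this gives $ds^\beta\le\Delta\le Cs^\beta$, and hence $|\hat\beta-\beta|\le C/\log n$. So with probability tending to one, $\hat h$ belongs to a non-random set of boundedly many bandwidths, each of exact order $n^{-1/(2\beta+1)}$.

For each such $h$, Step 1 above shows that the maximizers of $\hat\ell_h$ are within $O_P(h)$ of $\theta$. By (6), the stochastic part is $O_P(h^\beta)$ on $[\theta-Mh,\theta+Mh]$ for each fixed $M$. Now (16) gives $\max_I\hat\ell_h-H=O_P(h^\beta)$, and (15) follows. $\square$

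**Corollary** For $0<\alpha\le\beta$, the minimax rates in probability on $\mathcal F(\alpha,\beta)$ are $n^{-1/(2\alpha+1)}$ for $\theta$ and $n^{-\beta/(2\beta+1)}$ for $f(\theta)$.

**Proof** Only the lower bounds remain. Put $\bar c=(c+d)/2$ and $D_0(x)=\bar c(x_+^\alpha+x_-^\beta)$. Choose $M>1$ with $\bar c(1-1/M)^\beta\ge c$ and $\bar c(1+1/M)^\beta\le d$. For small $r>0$ define

$$D_1(x)=\begin{cases}D_0(x-r),&|x-r|\le Mr,\\D_0(x),&\text{otherwise},\end{cases}\qquad D_2=D_0-(d-\bar c)r^\beta1_{[-r,r]}.$$

All three densities $f^{D_i}$ belong to $\mathcal F$. Passing from $D_0$ to $D_1$ moves the mode by $r$, and $\int(D_1-D_0)^2\le Cr^{2\alpha+1}$. Passing to $D_2$ raises its size by $(d-\bar c)r^\beta$, and $\int(D_2-D_0)^2\le Cr^{2\beta+1}$.

Take $r$ to be a small multiple of $n^{-1/(2\alpha+1)}$ in the first case and of $n^{-1/(2\beta+1)}$ in the second, so that the exponential in (10) is at most two. Given any estimator, let $E$ be the event that it is strictly closer to the target value under $D_i$ than to that under $D_0$. If $P_{D_i}(E)\ge3/4$, then $P_{D_0}(E)\ge9/32$. So under one of the two densities, the error is at least half the separation with probability at least $1/4$. $\square$

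## 3 Brief discussion

(a) The bounds of Herrmann and Ziegler (2004) apply to (3) with $\tilde\rho=\alpha$ and $\rho=\beta$. Their bound for the size needs an additional Hölder condition. Ignoring logarithms, the exponents of $1/n$ compare as follows.

| | general $\alpha<\beta$ | $\alpha=1,\ \beta=2$ |
|---|---|---|
| location, earlier bound | $\alpha/((2\alpha+1)\beta)$ | $1/6$ |
| location, exact for $K\ge0$ | $1/(2\beta+1)$ | $1/5$ |
| location, stable overshooting kernel and minimax | $1/(2\alpha+1)$ | $1/3$ |
| size, earlier bound | $\alpha^2/((2\alpha+1)\beta)$ | $1/6$ |
| size, minimax | $\beta/(2\beta+1)$ | $2/5$ |

For $\alpha=\beta$, the location rate and its adaptive attainment are due to Arias-Castro et al. (2022).

(b) Write the minimax rates for location and size as $n^{-a}$ and $n^{-b}$. For equal flanks $a+2b=1$, which is the trade-off observed by Herrmann and Ziegler. By the corollary, lopsided peaks realize every pair with $a<1$, $b<1/2$ and $a+2b>1$. There is no conflict with the uncertainty principle of Cai, Chen and Zhu (2024) for convex regression. Their benchmarks allow all convex alternatives, whereas our alternatives retain both exponents.

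(c) The rate $n^{-1/(2\alpha+1)}$ is familiar from the estimation of cusp-type change points (Raimondo, 1998). Mallik, Sen, Banerjee and Michailidis (2011) estimate the point at which a regression function leaves an exactly constant baseline, which corresponds formally to $\beta=\infty$. Ehm (1996) treats a mode at a kink of an otherwise smooth density. These papers use estimators built for the singularity. Theorem 1 shows that the ordinary maximizer of (1) detects it, and identifies the stable kernels for which it does. The overshoot itself is classical, as the Gibbs phenomenon and as the explanation of Mach bands by lateral inhibition (Ratliff, 1965).

(d) Our results concern rates only. The constant $\kappa$ tends to zero with $k_-$, so very small lobes may need very large samples. The boundary case $\gamma=0$ is not covered. We also need (3) on a neighborhood of the whole search interval, since a jump elsewhere could cause a larger overshoot than the mode does.

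## 4 Extensions to regression functions

The overshoot is a property of the deterministic part. It can therefore be combined with any uniform bound on the stochastic part, as in Herrmann and Ziegler (2004), and independence is not needed.

Let $f(x)=\mathbb E(Y\mid X=x)$ satisfy (3) with $\alpha<\beta$ and $|\theta|\le\delta/4$. Suppose that $X$ has a density $p$ with $0<C_1\le p\le C_2$ on $[\theta-\delta,\theta+\delta]$. Let $\hat f_h$ now denote the Nadaraya–Watson estimator, and put

$$p_h(x)=\int K(u)p(x+hu)\,du,\qquad f_h(x)=\frac1{p_h(x)}\int K(u)f(x+hu)p(x+hu)\,du.$$

**Theorem 3** Let $K$ have negative outer lobes, with $cC_1k_+>dC_2k_-$. Suppose that $h_n\to0$ and

$$\sup_I|\hat f_{h_n}-f_{h_n}|=O(U_n)\ \text{ a.s.},\qquad U_n=o(h_n^\alpha).$$

Then any maximizers $\hat\theta_n$ of $\hat f_{h_n}$ on $I$ satisfy $\hat\theta_n-\theta=O(h_n)$ a.s.

**Proof** For small $h$ we have $0<C_1k_+-C_2k_-\le p_h\le C_2k_+$ on $I$. Write $H-f_h=R_h/p_h$, where

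$$R_h(x)=\int K(u)\,(H-f(x+hu))\,p(x+hu)\,du.$$

The function $(H-f)p$ obeys the bounds in (3) with constants $cC_1$ and $dC_2$. For these constants $K$ is stable and overshoots; let $A$ and $\kappa>0$ be the corresponding numbers.

The derivations of (8) and (9) use only those bounds. They show that $R_h(x)\ge0$ for $x\in I$ with $|x-\theta|\ge Ah$. For small $h$ they also give a point $x_h\in I$ with $R_h(x_h)\le-\kappa h^\alpha/2$. Hence

$$f_h(x_h)-f_h(x)\ge\frac{\kappa h^\alpha}{2C_2k_+}\qquad(x\in I,\ |x-\theta|\ge Ah).$$

Almost surely, the stochastic part is eventually smaller than half of this gap. $\square$

When $U_n=(\log n/(nh_n))^{1/2}$, Theorem 3 gives the rate $(\log n/n)^{1/(2\alpha+1)}$ up to a factor tending to infinity arbitrarily slowly. The design density need not be continuous. We have proved the lower bounds of Section 2 for densities only.
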